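\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{A second order limit theorem for change point detection in movement direction and speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changes in the direction and speed of a track can be detected by comparing velocity estimates from two adjacent windows of size $h$. For Gaussian errors with known variance, Plomer et al.\ showed that the resulting process converges to a non-Markovian Gaussian process. We find the next term of this approximation, for non-Gaussian errors, locally estimated variance and any dimension. The probability of staying inside a boundary equals that of the limit process for a boundary moved outward by $\beta h^{-1/2}$, up to $\mathrm O(h^{-2/3+\eps})$. The constant $\beta>0$ is an explicit functional of the error law. This gives the exact rate of convergence of the test statistic, the leading error in the significance level, and a correction that removes this error.
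\end{abstract}

\section{Introduction}

\subsection{Motivation}

Plomer, Ernst, Gebhardt, Schleiff, Neininger and Schneider \cite{P} describe tracks of cell organelles by a Linear Walk (LW), a piecewise linear path observed with independent errors. Their reference model is a biased Random Walk (RW). In both models they test for a change in velocity by moving a double window along the track and taking the largest studentized difference of the two velocity estimates.

Their main theoretical result, \cite[Proposition 3.4]{P}, is a functional limit theorem for the LW process of differences. It assumes Gaussian errors, uses the true variance and gives no rate. The test, however, uses estimated variances, with windows as short as $h=30$. Three effects could then each change its level by an amount of order $h^{-1/2}$: discrete sampling of a rough process, skewness of the errors, and fluctuation of the variance estimates. We determine their joint effect.

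\subsection{State of the art}

First order theory for moving window tests is well developed. A bivariate MOSUM statistic is treated by Messer \cite{M}. For changes in slope and windows that are short relative to the sample, Gumbel limits are due to Bertrand, Fhima and Guillin \cite{BFG} for Gaussian errors, and to Kim, Oh and Cho \cite{KOC} for dependent, heavy tailed errors. K\"ohne and Mies \cite{KM} obtain limit laws for multiscale statistics. For estimating changes in velocity, Do, Do and McKinley \cite{DDM} prove consistency of a penalized likelihood method. These results do not identify the error of the distributional approximation.

Second order results exist for random walks and diffusions. Siegmund \cite{S79,S85} showed how the mean overshoot corrects Brownian approximations to first passage probabilities, and Siegmund and Yuh \cite{SY} treated one dimensional walks conditioned on their endpoint. Later work covers barrier options \cite{BGK}, multivariate diffusions \cite{GM}, curved boundaries \cite{Ke} and walks conditioned to stay positive \cite{DTW}. In all these cases the limit is a Markov process.

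For moving windows the limit is not Markov. The closest work is that of Noonan and Zhigljavsky \cite{NZ1,NZ2}. They transfer Siegmund's correction to univariate moving sums with known variance and demonstrate its accuracy numerically. The idea of shifting the boundary is thus not new. We are not aware of a proof that such a shift gives the second order term for a moving window process, even for Gaussian errors. A correction of a different type, for the Poisson scan statistic, is given in \cite{YML}.

\subsection{Aims and plan of the paper}

Our first aim is a second order version of the limit theorem of \cite{P} for the studentized process. After fixing the models in Section \ref{sec:model}, we state it as Theorem \ref{main}. Our second aim is to compute and remove the leading error in the significance level (Section \ref{sec:level}). Proofs are given in the appendix.

\section{The Linear Walk and the Random Walk}\label{sec:model}

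\subsection{Notation and model assumptions}

Fix $d\ge1$ and $\theta>2$. We consider a window size $h\to\infty$ and a track of length $T=\lfloor\theta h\rfloor$, which is the asymptotic regime of \cite{P}. Under the null hypothesis of constant velocity $\mu\in\R^d$, the positions are
\[
X_i^{LW}=x_0+i\mu+\sigma Z_i,\qquad X_i^{RW}=x_0+i\mu+\sigma\sum_{j=1}^iZ_j,\qquad 0\le i\le T,
\]
with $\sigma>0$. The increments are $Y_i=X_i-X_{i-1}$, and $|\cdot|$ is the Euclidean norm. Throughout we assume:
\begin{quote}
(A) The $Z_i$ are i.i.d.\ with mean $0$, covariance $I_d$ and finite moments of all orders. Their law has a nonzero absolutely continuous component.
\end{quote}
The errors may be skewed, and their coordinates may be dependent.

\subsection{Parameter estimation}

In the LW, let
\[
\hat\mu(i,h)=\frac6{h^3-h}\sum_{j=1}^h(2j-h-1)X_{i+j}
\]
be the least squares slope of $X_{i+1},\dots,X_{i+h}$. Let $\hat\sigma^2(i,h)$ be the residual sum of squares divided by $d(h-2)$, and put $v_h=12/(h^3-h)$. In the RW, let $\hat\mu(i,h)$ be the mean of $Y_{i+1},\dots,Y_{i+h}$, let $\hat\sigma^2(i,h)$ be their residual sum of squares divided by $d(h-1)$, and put $v_h=1/h$.

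\begin{definition}[Processes of differences]
For $h\le i\le T-h$ let
\[
G_{h,i}=\frac{\hat\mu(i,h)-\hat\mu(i-h,h)}{\sqrt{v_h(\hat\sigma^2(i-h,h)+\hat\sigma^2(i,h))}},\qquad
\Gamma_{h,i}=\frac{\hat\mu(i,h)-\hat\mu(i-h,h)}{\sqrt{2v_h\sigma^2}},
\]
with $G_{h,i}=0$ if its denominator vanishes. The test statistic is $M_h=\max_i|G_{h,i}|$.
\end{definition}

\section{The statistical test to second order}

\subsection{The limit process and the overshoot constant}

We measure time in units of $h$ and put $\T=[1,\theta-1]$. The kernels of the two models vanish outside $[-1,1]$, where they are
\[
g^{LW}(s)=\sqrt{3/2}\,(2|s|-1),\qquad g^{RW}(s)=\operatorname{sgn}(s)/\sqrt2 .
\]
For a continuous path $v$ and $t\in\T$ define
\begin{equation}\label{K}
\K v(t)=\int g(s-t)\,dv(s)=\sum_{\nu=-1}^1c_\nu v(t+\nu)-\int_{-1}^1g'(s)v(t+s)\,ds .
\end{equation}
Here $(c_{-1},c_0,c_1)$ equals $\sqrt{3/2}\,(-1,0,1)$ in the LW and $(1,-2,1)/\sqrt2$ in the RW. In both cases $g'$ is constant on $(-1,0)$ and on $(0,1)$, and
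\[
\int g^2=1,\qquad \sum_\nu c_\nu=0,\qquad \sum_\nu c_\nu^2=3.
\]
The limit process of \cite{P} is $\Upsilon=\K B$, with $B$ a standard Brownian motion in $\R^d$. Let $F$ be the distribution function of $\sup_{\T}|\Upsilon|$.

Over short time spans, $\sqrt{h/3}\,\Gamma_{h,i}$ moves like a random walk with steps distributed as
\[
\xi=3^{-1/2}(c_{-1}Z_1+c_0Z_2+c_1Z_3).
\]
For a unit vector $u$, let $\Lambda_u$ be the first strictly positive value of the random walk with steps $\langle u,\xi\rangle$. With $U$ uniform on the unit sphere of $\R^d$, put
\[
\rho(u)=\frac{\E\Lambda_u^2}{2\E\Lambda_u},\qquad \beta=\sqrt3\,\E\rho(U)>0 .
\]
Let $\varphi$ be the characteristic function of $\xi$. Siegmund's formula for the mean overshoot (\cite{S85}, see Appendix \ref{app:over}) gives
\begin{equation}\label{beta}
\beta=-\frac{\sqrt3}{\pi}\,\E\int_0^\infty\log\frac{2|1-\varphi(tU)|}{t^2}\,\frac{dt}{t^2}.
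\end{equation}
For Gaussian errors $\rho\approx0.5826$, and we denote the resulting constant by $\beta_0\approx1.009$.

\subsection{The second order limit theorem}

Let $\mathcal B_h$ be the set of functions $\psi:\T\to[1/\log h,\log h]$ with Lipschitz constant at most $\log h$. It contains every fixed positive Lipschitz function once $h$ is large.

\begin{theorem}\label{main}
Consider the LW or the RW under {\rm(A)}, and let $\eps>0$.
\begin{enumerate}
\item[(a)] For each $h$, the track and $\Upsilon$ can be coupled such that, for every $D$,
\[
\Prob\Big(\sup_{t\in\T}|G_{h,\lfloor ht\rfloor}-\Upsilon_t|>h^{-1/2+\eps}\Big)=\mathrm O(h^{-D}).
\]
\item[(b)] Uniformly in $\psi\in\mathcal B_h$,
\begin{multline*}
\Prob\big(|G_{h,i}|\le\psi(i/h)\text{ for all }h\le i\le T-h\big)\\
=\Prob\big(|\Upsilon_t|\le\psi(t)+\beta h^{-1/2}\text{ for all }t\in\T\big)+\mathrm O(h^{-2/3+\eps}).
\end{multline*}
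\item[(c)] We have
\[
\sup_{x}\big|\Prob(M_h\le x)-F(x+\beta h^{-1/2})\big|=\mathrm O(h^{-2/3+\eps}),
\]
and $\sup_x|\Prob(M_h\le x)-F(x)|$ is of exact order $h^{-1/2}$.
\end{enumerate}
All statements also hold with $\Gamma$ in place of $G$, with the same $\beta$.
\end{theorem}

Part (a) contains \cite[Proposition 3.4]{P} and the studentized version indicated in \cite[Remark 3.5]{P}. It is a routine consequence of strong approximation. The main result is (b), whose error is smaller than that of the coupling.

To prove (b) we cut time into cells of about $h^{1/3}$ observations and make two replacements. First, the error path within each cell is replaced by a Brownian bridge. Only cells in which the process approaches the boundary matter, and there the boundary is almost a hyperplane. A reflection argument produces three terms of order $h^{-1/2}$, caused by overshoot, skewness and studentization. The last two cancel by the sign symmetry of the Gaussian limit. The first averages to $\beta$ by its rotation invariance.

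Second, the cell sums are replaced by Gaussian vectors one at a time, as in Lindeberg's method. The indicator of not crossing is not smooth. We therefore split the effect of each replacement over dyadic time scales and control each scale by the probability of a near contact with the boundary. Neither replacement needs a Markov property or a formula for $F$.

\subsection{The significance level and its correction}\label{sec:level}

Fix $\alpha\in(0,1)$ and let $F(x_\alpha)=1-\alpha$. The test of \cite{P} rejects if $M_h>Q_h$, where $Q_h$ is the $(1-\alpha)$-quantile of $\max_i|\Gamma_{h,i}|$ under Gaussian errors. In practice $Q_h$ is simulated, and we disregard the simulation error.

To estimate $\beta$, put $\hat\mu=\hat\mu(0,T)$ and $\hat\sigma=\hat\sigma(0,T)$. Let $\hat\varphi$ be the empirical characteristic function of
\[
\hat\xi_i^{LW}=\frac{Y_i-\hat\mu}{\sqrt2\,\hat\sigma}\quad\text{or}\quad
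\hat\xi_i^{RW}=\frac{Y_i-2Y_{i-1}+Y_{i-2}}{\sqrt6\,\hat\sigma},\qquad 3\le i\le T.
\]
Define $\hat\beta$ by \eqref{beta} with $\hat\varphi$ in place of $\varphi$, averaging over $U$ only and integrating over $[h^{-1/6},h^{1/6}]$. Truncate the result to $[0,\log h]$, and set $\hat\beta=0$ if it is undefined.

\begin{proposition}\label{level}
Under {\rm(A)}, for every $\eps>0$,
\begin{align}
\Prob(M_h>Q_h)&=1-F\big(x_\alpha+(\beta-\beta_0)h^{-1/2}\big)+\mathrm O(h^{-2/3+\eps}),\label{l1}\\
\Prob\big(M_h>Q_h+(\beta_0-\hat\beta)h^{-1/2}\big)&=\alpha+\mathrm O(h^{-2/3+\eps}).\label{l2}
\end{align}
If $\beta\ne\beta_0$, then $\Prob(M_h>Q_h)-\alpha$ is of exact order $h^{-1/2}$ and eventually has the sign of $\beta_0-\beta$.
\end{proposition}

\begin{remark}
For Gaussian errors the original test thus has level $\alpha+\mathrm O(h^{-2/3+\eps})$, although its variance estimates fluctuate at order $h^{-1/2}$. If $Z_1$ is a nontrivial scale mixture of Gaussian laws, Jensen's inequality gives $\varphi(s)>e^{-|s|^2/2}$ for $s\neq0$. Then $\beta>\beta_0$, and the original test is conservative at order $h^{-1/2}$.
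\end{remark}

\section{Discussion}

To order $h^{-1/2}$, the null distribution of the moving kernel statistic depends on the error law through the single number $\beta$. The same holds for the classical MOSUM statistic, which is the RW case. This number does not depend on the boundary, on $\theta$, or on whether the variance is estimated. It can be estimated from the track accurately enough to remove the leading error in the level.

The results concern one window size proportional to the track length, and independent errors. We have not tried to minimize the moment assumptions, and we do not claim that the exponent $2/3$ of the remainder is optimal.

\appendix

\section{Conventions and tools}\label{app:tools}

A quantity is \emph{negligible} if it is $\mathrm O(h^{-D})$ for all $D$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $X\prec Y$ or $X=\mathrm O_\prec(Y)$ if, for every $\eps>0$, $|X|\le h^\eps Y$ w.o.p.

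All bounds are uniform in the indices involved, in $\psi$, and in $\theta$ from compact subsets of $(2,\infty)$. In particular they hold simultaneously for polynomially many indices. The variables whose expectations we take have second moments bounded by a power of $h$. We may therefore ignore events of negligible probability, and implications between events are meant in this sense.

We use three published results. In the first two, $S_k$ is a random walk whose steps have mean zero, identity covariance and all moments.

\begin{description}
\item[(T1)] (G\"otze and Zaitsev \cite{GZ}.) For $p\ge2$ and each $n$ there is a coupling with a standard Brownian motion $B$ such that $\E\max_{k\le n}|S_k-B(k)|^p\le Cn$, where $C$ depends only on $p$ and the step law. Letting $p$ grow slowly gives, for $n\le Ch$, a coupling with error $\prec1$.
\item[(T2)] (Bhattacharya and Rao \cite[Theorem 19.5]{BR}.) Suppose that the law of some $S_k$ has a nonzero absolutely continuous component. Then for every $J$ the law of $S_k/\sqrt k$ is within $o(k^{-J/2})$, in total variation, of the signed density $\phi\,(1+\sum_{j=1}^Jk^{-j/2}q_j)$. Here $\phi$ is the standard normal density, and each $q_j$ is a linear combination of Hermite polynomials of degree at least $3$. Moreover $q_1\phi=-\frac16\sum\kappa_{ijl}\partial_i\partial_j\partial_l\phi$, where $\kappa_{ijl}$ are the third moments of a step.
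\item[(T3)] (Ball \cite{Ba}.) The integral of $\phi$ over the boundary of a convex body in $\R^d$ is at most $4d^{1/4}$.
\end{description}

We may take $\sigma=1$. To handle the variance estimates we add one coordinate. Let $Z_j'$ be the standardized residual in the linear regression of $|Z_j|^2/d-1$ on $Z_j$. It is nondegenerate by (A). Then $V_j=(Z_j,Z_j')$ has mean zero and identity covariance, and $|Z_j|^2/d-1=\langle l,V_j\rangle$ for a fixed vector $l$. The law of $V_1+V_2$ has an absolutely continuous component, since $(z_1,z_2)\mapsto(z_1+z_2,|z_1|^2+|z_2|^2)$ is a submersion where $z_1\ne z_2$.

Let $w$ be the polygonal path with $w(j/h)=h^{-1/2}(V_1+\dots+V_j)$. From now on $B$ is a Brownian motion in $\R^{d+1}$, coupled by (T1) so that
\begin{equation}\label{coup}
\sup_{[0,\theta]}|w-B|\prec h^{-1/2}.
\end{equation}
The operator $\K$ acts on the first $d$ coordinates.

Comparing weights shows that $\Gamma_{h,i}=\K w(i/h)$ in the RW and $\Gamma_{h,i}=(1-h^{-2})^{-1/2}\K w(i/h)$ in the LW. The residual sum of squares in a window is $\sum|Z_j|^2$ minus the squared norm of a projection of rank at most $2d$. The latter is $\prec1$ by Rosenthal's inequality. Hence, with $\mathcal Qv(t)=\frac14\langle l,v(t+1)-v(t-1)\rangle$,
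\begin{equation}\label{stud}
G_{h,i}=\frac{\K w(i/h)}{1+h^{-1/2}\mathcal Qw(i/h)}+\mathrm O_\prec(h^{-1}).
\end{equation}
The operator $\K$ is bounded in the supremum norm, and the oscillation of $\Upsilon$ over intervals of length $\ell\ge1/h$ is $\prec\sqrt\ell$. Thus \eqref{coup} and \eqref{stud} prove Theorem \ref{main}(a). For $\Gamma$, replace $\mathcal Q$ by $0$ here and below.

\section{The overshoot}\label{app:over}

For $x\ge0$ let $r_u(x)+\rho(u)$ be the expected overshoot when the walk with steps $\langle u,\xi\rangle$ first exceeds $x$. We need a renewal estimate that is uniform in $u$. Its proof follows the Fourier method of Stone \cite{St}.

\begin{proposition}\label{over}
Uniformly in $u$, we have $0<c\le\rho(u)\le C$ and $|r_u(x)|\le C_D(1+x)^{-D}$ for every $D$. Moreover, $|1-\varphi(s)|\ge c\min(1,|s|^2)$, and \eqref{beta} holds.
\end{proposition}

\begin{proof}
The law of $Z_1$ dominates a multiple of Lebesgue measure on a bounded set of positive measure. By convolution, the law of $\xi$ dominates a measure with a continuous density. This density is positive at $0$, because the set has a point of density one and $\sum c_\nu=0$. So the law of $\langle u,\xi\rangle$ dominates $c$ times Lebesgue measure on $(-c,c)$, with $c$ independent of $u$. This gives the bound on $\varphi$.

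Let $\Lambda_+=\Lambda_u$, and let $\Lambda_-$ be the modulus of the first weak descending ladder height. Both laws dominate $c$ times Lebesgue measure on $(0,c)$. Their renewal measures therefore satisfy $\mathcal U_\pm[0,x]\le C(1+x)$. By duality \cite[Chapter XII]{Fe},
\[
\Prob(\Lambda_+>x)=\int\Prob(\langle u,\xi\rangle>x+z)\,\mathcal U_-(dz).
\]
So all moments of $\Lambda_+$, and likewise of $\Lambda_-$, are bounded uniformly in $u$. The bounds on $\rho$ follow.

Wald's identity gives $r_u(x)=\E\Lambda_+\cdot\mathcal U_+[0,x]-x-\rho(u)$. Hence
\[
\int_0^\infty e^{-sx}r_u(x)\,dx=\frac{\E\Lambda_+}{s(1-\E e^{-s\Lambda_+})}-\frac1{s^2}-\frac{\rho(u)}s,\qquad \operatorname{Re}s>0.
\]
The singular terms at $s=0$ cancel by Taylor's formula, and $|1-\E e^{-it\Lambda_+}|\ge c\min(1,|t|)$. The Fourier transform of $r_u\one_{[0,\infty)}$ is therefore smooth, and it and each of its derivatives are $\mathrm O(1/(1+|t|))$ uniformly in $u$.

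Convolve $r_u\one_{[0,\infty)}$ with a smooth probability density rescaled to $[-\eta,\eta]$, where $\eta\le1$. Fourier inversion and $D$ integrations by parts bound the result at $x\ge1$ by $C_Dx^{-D}\log(2/\eta)$. Since $r_u(x)+x$ is nondecreasing, we get $|r_u(x)|\le C_Dx^{-D}\log(2/\eta)+2\eta$ for $x\ge2$. Take $\eta=x^{-D}$. For $x\le2$ use the bound on $\mathcal U_+$.

Finally, $\Phi_\pm(s)=\log|(1-\E e^{-s\Lambda_\pm})/(s\E\Lambda_\pm)|$ is harmonic for $\operatorname{Re}s>0$, continuous up to the imaginary axis and of logarithmic growth. It satisfies $\Phi_\pm(it)=\mathrm O(t^2)$ at $0$, and $\Phi_\pm(s)/s\to-\rho(\pm u)$ as $s\downarrow0$. Poisson's formula yields
\[
-\rho(\pm u)=\frac2\pi\int_0^\infty\Phi_\pm(it)\,t^{-2}dt.
\]
By the Wiener--Hopf factorization, $\Phi_+(it)+\Phi_-(it)=\log(2|1-\varphi(tu)|/t^2)$. Averaging over $u$ gives \eqref{beta}.
\end{proof}

\section{Near contacts of the limit process with the boundary}

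From now on $R=2\log h$, and $\psi$ has values in $[1/R,R]$ and Lipschitz constant at most $R$. This class contains the small shifts of elements of $\mathcal B_h$ that we shall need. For $A\subset\T$ put
\[
H_A(v)=\sup_{t\in A}\big(|\K v(t)|-\psi(t)\big),\qquad H=H_\T,
\]
with $H_\emptyset=-\infty$. Define
\[
E_t(\delta)=\{H(B)\le\delta,\ H_{\{t\}}(B)\ge-\delta\},\qquad
\gamma_t(\delta)=\min\Big(1,\frac{\delta}{\sqrt{\operatorname{dist}(t,\partial\T)}}\Big).
\]

\begin{proposition}\label{gauss}
For $A\subset\T$, $t\in\T$ and $\delta,\delta'\ge1/h$:
\begin{enumerate}
\item[(a)] $\Prob(|H_A(B)|\le\delta')\le C\delta'$.
\item[(b)] $\Prob(E_t(\delta),|H_A(B)|\le\delta')\prec\delta'\delta\gamma_t(\delta)$. In particular, $\Prob(E_t(\delta))\prec\delta^2\gamma_t(\delta)$.
\item[(c)] If $\operatorname{dist}(t,A)\ge1/2$, then $\Prob(E_t(\delta),|H_A(B)|\le\delta')\prec\delta'\delta^2\gamma_t(\delta)$.
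\end{enumerate}
\end{proposition}

\begin{proof}
Every real Lipschitz function $f$ on $\T$ equals $\K v$ for some $v$ with $\|v'\|_\infty\le C(|f(1)|+\|f'\|_\infty)$. To see this, take $v'=f(1)g(\cdot-1)$ on $[0,2]$ and solve
\[
\sum_\nu c_\nu v'(t+\nu)-\int_{-1}^1g'(s)v'(t+s)\,ds=f'(t)
\]
on successive unit intervals. As $c_1\ne0$, each step is a Volterra equation of the second kind with a bounded kernel. For $f\not\equiv0$, projecting each coordinate of $dB$ on $v'$ gives
\begin{equation}\label{split}
\Upsilon=\Upsilon^f+fN,\qquad N\sim\mathcal N(0,\|v'\|_2^{-2}I_d)\text{ independent of }\Upsilon^f.
\end{equation}

Suppose that $f=1$ on $A\neq\emptyset$. Given $\Upsilon^f$, the variable $H_A(B)$ is a convex, $1$-Lipschitz function of $N$. From every point it increases at unit rate in some direction, so its gradient has norm one almost everywhere. The coarea formula and (T3) give
\begin{equation}\label{anti}
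\Prob(|H_A(B)|\le\delta'\mid\Upsilon^f)\le C\delta'\|v'\|_2.
\end{equation}
Taking $f\equiv1$ proves (a). For $\delta\ge1/(2R)$, parts (b) and (c) follow from (a). So let $\delta<1/(2R)$.

Put $s_0=(\log h)^{-6}$. Define $E'\supset E_t(\delta)$ like $E_t(\delta)$, but with $H$ restricted to $\{s\in\T:|s-t|\le s_0\}$. We may treat the parts of $A$ inside and outside $[t-2s_0,t+2s_0]$ separately.

Let $A$ lie inside. By \eqref{split} with $f\equiv1$, the vector $\Upsilon_t$ has a bounded conditional density given all increments $\Delta_s=\Upsilon_s-\Upsilon_t$. We integrate over $\Upsilon_t=\varrho u$ in polar coordinates. On $E'$ we have $1/(2R)\le\varrho\le2R$ and
\begin{equation}\label{pers}
\langle u,\Delta_s\rangle\le2\delta+R|s-t|\qquad(s\in\T,\ |s-t|\le s_0).
\end{equation}
W.o.p.\ $|\Delta_s|\le1/(8R)$ for all $|s-t|\le2s_0$. Then $|\varrho u+\Delta_s|$ increases in $\varrho$ at rate at least $1/2$, so $|H_A(B)|\le\delta'$ confines $\varrho$ to an interval of length $4\delta'$.

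For fixed $u$, \eqref{K} shows that near $t$ the process $\langle u,\Delta_s\rangle$ is $\sqrt3$ times a two-sided Brownian motion plus a function with Lipschitz constant $\prec1$. For a real Brownian motion $W$ and $a,a'>0$, the Bachelier--L\'evy formula gives
\[
\Prob(W(s)\le a+a's\text{ for all }s\le\ell)\le Ca(a'+\ell^{-1/2}).
\]
Applying this on both sides of $t$ shows that \eqref{pers} has probability $\prec\delta\gamma_t(\delta)$. Hence $\Prob(E',|H_A(B)|\le\delta')\prec\delta'\delta\gamma_t(\delta)$. With $A=\{t\}$ and $\delta'=\delta$ we get $\Prob(E')\prec\delta^2\gamma_t(\delta)$.

Let $A$ lie outside. Choose $f=0$ on $[t-s_0,t+s_0]$ and $f=1$ on $A$, with $0\le f\le1$ and $\|f'\|_\infty\le1/s_0$. Then $E'$ is determined by $\Upsilon^f$, and \eqref{anti} gives $\Prob(E',|H_A(B)|\le\delta')\prec\delta'\Prob(E')$. This proves (b) and (c).
\end{proof}

\section{Crossing probabilities of random walk bridges}

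Let $n\asymp h^{1/3}$. Let $S_k$ be the walk in $\R^{3(d+1)}$ whose steps consist of three independent copies of $V_1$. For a unit vector $u\in\R^d$ define the unit vector $e(u)=3^{-1/2}(c_\nu(u,0))_{\nu=-1,0,1}$. The steps of $\langle e(u),S_k\rangle$ are distributed as $\langle u,\xi\rangle$. Using one regular conditional distribution for all $a\in\R$ and all $u$, put
\[
\pi(a,u,y)=\Prob\Big(\max_{0\le k\le n}\langle e(u),S_k\rangle>a\sqrt n\ \Big|\ S_n=y\sqrt n\Big).
\]
Write $y_u=\langle e(u),y\rangle$ and
\[
m=\min(a,a-y_u),\qquad \mathcal E=\frac1{n\,(n^{-1/2}+\min(|m|,1))}.
\]
The corresponding probability for a Brownian bridge is $\pi_0=\exp(-2a(a-y_u))$ if $m\ge0$, and $\pi_0=1$ if $m<0$. The next result is a multivariate version, with a uniform remainder, of the expansion of Siegmund and Yuh \cite{SY}.

\begin{proposition}\label{bridge}
There is a polynomial $\Pi$ with $\Pi(a,-u,-y)=-\Pi(a,u,y)$ such that, with
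\[
\pi_1=\one\{m\ge0\}\,\pi_0\cdot\big(\Pi-2\rho(u)(2a-y_u)\big),
\]
we have, at $y=S_n/\sqrt n$,
\[
\sup_{a,u}\ |\pi-\pi_0-n^{-1/2}\pi_1|/\mathcal E\prec1 .
\]
Moreover, $|\rho(u)-\rho(u')|\prec n^{-1/2}$ whenever $|u-u'|\le1/n$.
\end{proposition}

\begin{proof}
Fix a small $\eps>0$. In Steps 1--4 we fix $u$ and $L=a\sqrt n\in[n^{3\eps},\sqrt n\log^2n]$, and we rotate coordinates so that $e(u)=e_1$. Let $\tau$ be the first time at which the first coordinate $S^1_k$ exceeds $L$. Put $O=S^1_\tau-L$ and $\rho=\rho(u)$.

Let $\phi_k$ be the $\mathcal N(0,kI)$ density, $p_k$ the Edgeworth density of order $J$ for $S_k$, and $\omega_k=\phi_k/k$. All three are set to zero for $k=0$. We call a term \emph{small} if it is $\mathrm O(n^{-D})$, where $D$ can be made arbitrarily large by increasing $J$. We write $X\lesssim Y$ if $|X|\le n^{C\eps}Y+\text{small}$, with $C$ independent of $\eps$ and $J$.

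The following dichotomy for $0\le k\le n$ and $|z|\ge n^{3\eps}/2$ justifies the Taylor expansions below. Allow $z$ to vary by $3n^\eps$ and $k$ by $1$.
\begin{itemize}
\item If $|z|>\sqrt k\log n$, then $\phi_k(z)$, $p_k(z)$ and their spatial derivatives remain negligible.
\item Otherwise $k\ge n^{5\eps}$, and $\phi_k(z)$ varies by a bounded factor. Up to powers of $\log n$, each spatial derivative and each Edgeworth order contributes a factor $k^{-1/2}$, and a derivative in $k$ contributes $k^{-1}$.
\end{itemize}

\emph{Step 1: time spent near the barrier.} We claim that, if $\Delta=x_1-L\ge n^{3\eps}$,
\begin{equation}\label{occ}
\sum_{j=1}^n\E\big[\omega_{n-j}(x-S_j);\ \tau\ge j,\ |S_j^1-L|\le n^\eps\big]\lesssim\phi_n(x)\Big(\frac1n+\frac1{\sqrt n\,\Delta}\Big).
\end{equation}
Cover the slab $\{|z_1-L|\le n^\eps\}$ by unit lattice cubes with centers $z$. Cubes with $|z|>\sqrt j\log n$ contain $S_j$ with negligible total probability. This follows from (T2) if $j\ge n^\eps$, and otherwise from the fact that all steps are at most $n^\eps$ w.o.p. For the remaining cubes $j\ge n^{5\eps}$.

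Put $j'=\lfloor j/\log^4n\rfloor$. If $\tau\ge j$ and $S_j$ lies in such a cube, then $S_j^1-S_i^1\ge-2n^\eps$ for $j-j'\le i\le j$. This event depends only on the last $j'$ steps, and by (T1) it has probability $\lesssim j^{-1/2}$. W.o.p.\ the sum of these steps has norm at most $\sqrt{j'}\log n$. Given such steps, (T2) for $S_{j-j'}$ shows that the cube is hit with probability $\lesssim\phi_j(z)$. So the event that $\tau\ge j$ and $S_j$ lies in the cube has probability $\lesssim j^{-1/2}\phi_j(z)$.

Now use $\phi_j(z)\phi_{n-j}(x-z)=\phi_n(x)\phi_{j(n-j)/n}(z-jx/n)$ and sum over the slab. The left side of \eqref{occ} is then
\[
\lesssim\phi_n(x)\sqrt n\sum_jj^{-1}(n-j)^{-3/2},
\]
where by the dichotomy only indices with $n-j\ge\Delta^2/(2\log n)^2$ need be kept. This proves \eqref{occ}.

\emph{Step 2: the density after crossing.} Define
\[
f(x)=\E[p_{n-\tau}(x-S_\tau);\ \tau\le n,\ O\le n^\eps].
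\]
On $\{|x_1-L|\ge n^{3\eps}/2\}$, the measures $\Prob(\tau\le n,S_n\in dx)$ and $f(x)dx$ have small total variation distance. Indeed, use the strong Markov property at $\tau$. For $n-\tau\ge n^\eps$ apply (T2). For $n-\tau<n^\eps$ both contributions are negligible.

Above the barrier the first measure is the law of $S_n$. Hence $f-p_n$ is small in $L^1$ on $\{x_1\ge L+n^{3\eps}/2\}$. Its derivatives of order at most three are bounded uniformly in $n$. By interpolation on unit balls, $f-p_n$ and its first two derivatives are small pointwise on $\{x_1\ge L+n^{3\eps}\}$.

\emph{Step 3: reflection.} Let $x_1\le L-n^{3\eps}$, and let $x^*$ be the mirror image of $x$ in the hyperplane at height $L+\rho$. Put
\[
\mathcal D=\tfrac16\kappa_{111}\partial_1^2+\tfrac12\sum_{i,j\ge2}\kappa_{1ij}\partial_i\partial_j .
\]
The part of the first Edgeworth term of $p_k(z)$ that is odd in $z_1$ equals $-k\partial_1\mathcal D\phi_k=\mathcal D(z_1\phi_k)$. Changing the sign of the first coordinate of $x-S_\tau$ gives $x^*-S_\tau+2(O-\rho)e_1$. For $O\le n^\eps$ and $k=n-\tau$, Taylor expansion therefore gives
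\begin{multline}\label{refl}
p_k(x-S_\tau)-p_k(x^*-S_\tau)+2\mathcal D_z\big[(z_1-L)p_k(z-S_\tau)\big]_{z=x^*}\\
-2(O-\rho)\,\partial_1\phi_k(x^*-S_\tau)\ \lesssim\ \omega_k(x^*-S_\tau).
\end{multline}

We next bound the expectation of the term containing $O-\rho$. Extend $r_u$ by $r_u(s)=-s-\rho$ for $s<0$, and put
\[
\mathsf M_j=r_u(L-S_j^1),\qquad \Theta_j=\partial_1\phi_{n-j}(x^*-S_j).
\]
Then $\mathsf M_{j\wedge\tau}$ is a martingale with $\mathsf M_\tau=O-\rho$. The $\Theta_j$ are bounded, and $\Theta_n=0$. Summation by parts gives
\[
\E[(O-\rho)\Theta_\tau;\tau\le n]=\mathsf M_0\Theta_0+\sum_{j=1}^n\E[\mathsf M_j(\Theta_j-\Theta_{j-1});\tau\ge j].
\]
By Proposition \ref{over}, $\mathsf M_j$ is negligible if $S_j^1<L-n^\eps$, in particular for $j=0$. Steps longer than $n^\eps$ contribute negligibly. In the remaining terms $|S_j^1-L|\le n^\eps$ and $\mathsf M_j(\Theta_j-\Theta_{j-1})\lesssim\omega_{n-j}(x^*-S_j)$.

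Thus \eqref{occ} bounds both this sum and the expected right side of \eqref{refl}. By Step 2 we may replace $f$ by $p_n$ at $x^*$. Since $\phi_n(x^*)\le\phi_n(x)$, we obtain
\begin{equation}\label{dens}
f(x)-p_n(x^*)+2\mathcal D[(z_1-L)p_n](x^*)\lesssim\phi_n(x)\Big(\frac1n+\frac1{\sqrt n(L-x_1)}\Big).
\end{equation}

\emph{Step 4: rescaling.} Let $x=y\sqrt n$ be as in Step 3, with $|y|\le\log n$, so that $p_n(x)\asymp\phi_n(x)$. Put $y^\circ=y+2(a-y_u)e(u)$. Then $\phi(y^\circ)=\pi_0\phi(y)$ and $x^*/\sqrt n=y^\circ+2\rho n^{-1/2}e(u)$. Expanding \eqref{dens} gives
\[
f(x)-(\pi_0+n^{-1/2}\pi_1)p_n(x)\lesssim\mathcal E\,p_n(x),
\]
where
\[
\Pi=q_1(y^\circ)-q_1(y)-2\,\frac{\mathcal D[(\langle e(u),\cdot\rangle-a)\phi](y^\circ)}{\phi(y^\circ)}.
\]
In the original coordinates the coefficients of $\mathcal D$ are odd polynomials in $u$, and $q_1$ is odd. So $\Pi$ is a polynomial with the stated symmetry.

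By Step 2 and (T2), $\pi p_n-f$ is small in $L^1$ on the present region. Since $\mathcal E\ge1/(2n)$, Markov's inequality shows that the part of this region where $|\pi-\pi_0-n^{-1/2}\pi_1|>n^{C\eps}\mathcal E$ has small probability under the law of $S_n$. This set does not depend on $J$, so its probability is negligible.

\emph{Step 5: uniformity.} Let $y=S_n/\sqrt n$, so that $|y|\le\log n$ w.o.p. Take a union bound over $a\in n^{-1}\mathbb Z$ and use that $\pi$ decreases in $a$. This gives the bound $n^{C\eps}\mathcal E$ simultaneously for all $a$ with $m\ge m_0:=2n^{3\eps-1/2}$. Large values $a\ge\frac12\log^2n$ are included, since there $\pi_0$ and $\pi_1$ are negligible. If $0\le m<m_0$, then
\[
0\le1-\pi(a,u,y)\le1-\pi(a+m_0,u,y)\le n^{C\eps-1/2},
\]
which suffices. If $m<0$, then $\pi=\pi_0=1$. This proves the expansion for each fixed $u$, with uniform constants.

W.o.p.\ the conditional probability of $\max_k|S_k|>\sqrt n\log n$ given $S_n$ is at most $1/n$. For $|u-u'|\le1/n$ and $\eta=n^{-1}\log n$ we then have
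\[
\pi(a+\eta,u',y)-1/n\le\pi(a,u,y)\le\pi(a-\eta,u',y)+1/n.
\]
Insert the expansions for $u$ and $u'$ at $a=2$ on the event $|y|\le1$, whose probability is bounded below. This yields $|\rho(u)-\rho(u')|\prec n^{-1/2}$. The same inequalities now extend the expansion from a $1/n$-net to all $u$. The jump of $n^{-1/2}\pi_1$ at $m=0$ is covered by $\mathcal E$.
\end{proof}

\section{The two replacement steps}

\subsection{The grid}

Put $\lambda=h^{-1/3}$. Choose a $1$-periodic grid $0=t_0<t_1<\cdots$ in $h^{-1}\mathbb Z$ whose cells $I_b=[t_b,t_{b+1}]$ satisfy $n_b:=h|I_b|\asymp h^{1/3}$. Thus
\[
|I_b|\asymp\lambda^2,\qquad\lambda n_b^{-1/2}\asymp h^{-1/2},\qquad\lambda/n_b\asymp\lambda^2.
\]
In this appendix we assume that $\theta$ is a grid point. For $\delta\ge\lambda$,
\begin{equation}\label{gsum}
\sum_{t_b\in\T}\gamma_{t_b}(\delta)\le C\delta\lambda^{-2}.
\end{equation}

Let $\bar w$ and $\bar B$ be the linear interpolations of $w$ and $B$ on the grid. Take independent Brownian bridges on the cells, independent of $(w,B)$. Add the same bridges to $\bar w$ and to $\bar B$, and call the results $\tilde w$ and $\tilde B$. Then $\tilde B$ is a Brownian motion and $\sup|\tilde w-\tilde B|\prec h^{-1/2}$. All these paths are within $\mathrm O_\prec(\lambda)$ of each other.

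For $I_b\subset\T$ let $\bar\Gamma_b=\K\bar w(t_b)$ and $u_b=\bar\Gamma_b/|\bar\Gamma_b|$, with $u_b$ a fixed unit vector if $\bar\Gamma_b=0$. For $v\in\{w,\tilde w\}$ and $t\in I_b$, formula \eqref{K} gives
\[
\K v(t)=\bar\Gamma_b+\sum_\nu c_\nu\big(v(t+\nu)-v(t_b+\nu)\big)+\mathrm O_\prec(\lambda^2).
\]
Indeed, the integral in \eqref{K} has Lipschitz constant $\prec1$. Also, $\K(v-\bar w)(t_b)$ is a sum of $\mathrm O(\lambda^{-2})$ independent centered terms of order $\lambda^3$ in every $L^p$. Put
\[
\mathcal M_b(v)=|\bar\Gamma_b|+\max_{t\in I_b}\Big\langle u_b,\sum_\nu c_\nu\big(v(t+\nu)-v(t_b+\nu)\big)\Big\rangle,
\]
where only the first $d$ coordinates of $v$ enter. If $|\bar\Gamma_b|\ge1/(2R)$, linearizing the norm gives
\begin{equation}\label{lin}
\max_{I_b}|\K v|=\mathcal M_b(v)+\mathrm O_\prec(\lambda^2).
\end{equation}
For $v=w$ the same holds for the maximum over $I_b\cap h^{-1}\mathbb Z$, since $w$ is polygonal. If $|\bar\Gamma_b|<1/(2R)$, all these maxima are below $3/(4R)$ w.o.p., so the cell causes no crossing. Define
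\begin{align*}
\mathcal A_b&=\{\mathcal M_b(w)\le\psi(t_b)(1+h^{-1/2}\mathcal Qw(t_b))\},\\
\tilde{\mathcal A}_b&=\{\mathcal M_b(\tilde w)\le\psi(t_b)+\beta h^{-1/2}\}.
\end{align*}

\subsection{Replacing the bridges}

\begin{proposition}\label{stepA}
With intersections over all cells in $\T$,
\[
\Prob\Big(\bigcap_b\mathcal A_b\Big)-\Prob\Big(\bigcap_b\tilde{\mathcal A}_b\Big)\prec\lambda^2.
\]
\end{proposition}

\begin{proof}
Fix a small $\eps>0$, put $\delta=h^\eps\lambda$, and let $\lesssim$ hide factors $h^{C\eps}$. By \eqref{gsum} and Proposition \ref{gauss}(b), for any sets $A(b)\subset\T$ and any $\delta'\ge1/h$,
\begin{equation}\label{sum}
\sum_b\Prob\big(E_{t_b}(\delta),\ |H_{A(b)}(B)|\le\delta'\big)\lesssim\delta'.
\end{equation}
The same holds for $\tilde B$.

\emph{Step 1: decoupling.} The difference to be bounded equals
\begin{equation}\label{tel}
\sum_b\E\Big[(\one_{\mathcal A_b}-\one_{\tilde{\mathcal A}_b})\prod_{b'<b}\one_{\mathcal A_{b'}}\prod_{b'>b}\one_{\tilde{\mathcal A}_{b'}}\Big].
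\end{equation}
Delete from the products the factors with $t_{b'}-t_b\in\{\pm1,\pm2\}$, and call the remaining product $\chi_b$. Let $A_b^-$ and $A_b^+$ be the unions of the remaining cells to the left and to the right of $I_b$. The Gaussian counterpart of $\chi_b$ is
\[
\chi_b^0=\one\{H_{A_b^-}(B)\le0,\ H_{A_b^+}(\tilde B)\le0\}.
\]
By \eqref{coup} and \eqref{lin},
\begin{equation}\label{chi}
\chi_b\ne\chi_b^0\quad\text{implies}\quad\min\big(|H_{A_b^-}(B)|,|H_{A_b^+}(\tilde B)|\big)\le h^{\eps-1/2}.
\end{equation}

Let $\mathcal C_b=\{||\bar\Gamma_b|-\psi(t_b)|\le\delta/2\}$. The events $\mathcal A_b$ and $\tilde{\mathcal A}_b$ differ only on $\mathcal C_b$. Every point of $\T$ is within $C\lambda^2$ of $A_b^-\cup A_b^+$. Hence
\begin{equation}\label{near}
\mathcal C_b\cap\{\chi_b+\chi_b^0>0\}\quad\text{implies $E_{t_b}(\delta)$, both for $B$ and for $\tilde B$.}
\end{equation}
If a deleted factor $b'$ changes the $b$th term of \eqref{tel}, then $E_{t_b}(\delta)$ holds and $|H_{\{t_{b'}\}}(B)|\le\delta$. By Proposition \ref{gauss}(c) and \eqref{gsum}, the total effect of the deletions is $\lesssim\lambda^2$.

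Let $\mathcal F$ be generated by the grid values of $w$. Given $\mathcal F$, the pieces of $(w,\tilde w)$ on different cells are independent. The events $\mathcal A_b$ and $\tilde{\mathcal A}_b$ involve only the cells $I_b+\nu$, $\nu=-1,0,1$, and $\chi_b$ involves none of these. Up to an error $\lesssim\lambda^2$, \eqref{tel} therefore equals
\begin{equation}\label{cond}
\sum_b\E\big[\chi_b\one_{\mathcal C_b}\big(\Prob(\mathcal A_b\mid\mathcal F)-\Prob(\tilde{\mathcal A}_b\mid\mathcal F)\big)\big].
\end{equation}

\emph{Step 2: local expansion.} Put $\bar\rho=\beta/\sqrt3$ and
\begin{gather*}
y_b=|I_b|^{-1/2}\big(w(t_{b+1}+\nu)-w(t_b+\nu)\big)_{\nu=-1,0,1},\\
a_b=\frac{\psi(t_b)-|\bar\Gamma_b|}{\sqrt{3|I_b|}},\qquad \zeta_b=\frac{\psi(t_b)\mathcal Qw(t_b)}{\sqrt3}.
\end{gather*}
With $n=n_b$, the difference of the conditional probabilities in \eqref{cond} is
\[
\pi_0(a_b+n^{-1/2}\bar\rho,u_b,y_b)-\pi(a_b+n^{-1/2}\zeta_b,u_b,y_b).
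\]
Proposition \ref{bridge} applies at these random arguments because it is uniform in $(a,u)$. Since $\zeta_b\prec1$, Taylor expansion in $a$ shows that the difference is $n^{-1/2}\Psi_b+\mathrm O_\prec(\mathcal E_b)$, where
\[
\Psi_b=\one\{m\ge0\}\,\pi_0\cdot\big[2(2a-y_u)(\rho(u)-\bar\rho+\zeta_b)-\Pi\big].
\]
Here $\Psi_b$, $\mathcal E_b$ and $m_b$ are evaluated at $(a,u,y)=(a_b,u_b,y_b)$. If a shift of $a$ changes the sign of $m$, then $|m_b|\prec n^{-1/2}$ and the resulting error is again $\prec\mathcal E_b$.

On $\mathcal C_b$, linearization and \eqref{coup} give
\[
\sqrt{3|I_b|}\,m_b=-H_{\{t_b,t_{b+1}\}}(B)+\mathrm O_\prec(h^{-1/2}).
\]
So by \eqref{sum} and \eqref{near}, for $s\ge h^{-1/6}$,
\begin{equation}\label{marg}
\sum_b\Prob(\mathcal C_b,\ \chi_b+\chi_b^0>0,\ |m_b|\le s)\lesssim\lambda s.
\end{equation}
Without the condition on $m_b$ the sum is $\lesssim\lambda$. Splitting $|m_b|$ dyadically yields $\sum_b\E[\chi_b\one_{\mathcal C_b}\mathcal E_b]\lesssim\lambda h^{-1/3}=\lambda^2$. It remains to bound $\sum_bn_b^{-1/2}\E[\chi_b\one_{\mathcal C_b}\Psi_b]$.

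\emph{Step 3: symmetry.} Define $\Psi_b^0$ like $\Psi_b$, with $B$ in place of $w$ and $\Upsilon_{t_b}$ in place of $\bar\Gamma_b$. Off $\mathcal C_b$ it is negligible w.o.p., because there $|a|\ge ch^\eps$ and $|y|\le\log h$.

On $\mathcal C_b$, both $\Psi_b$ and $\Psi_b^0$ are $\lesssim1$. Their arguments $a,y$ differ by $\mathrm O_\prec(h^{-1/6})$, and $u,\zeta$ differ by $\mathrm O_\prec(h^{-1/2})$. By Proposition \ref{bridge}, the values of $\rho$ differ by $\mathrm O_\prec(h^{-1/6})$. Thus $|\Psi_b-\Psi_b^0|\lesssim h^{-1/6}$, except when $|m_b|\le h^{\eps-1/6}$. Together with \eqref{sum}, \eqref{chi}, \eqref{near} and \eqref{marg}, this gives
\[
\sum_b\E|\chi_b\one_{\mathcal C_b}\Psi_b-\chi_b^0\Psi_b^0|\lesssim\lambda h^{-1/6}+h^{-1/2}=2h^{-1/2}.
\]
After multiplication by $n_b^{-1/2}\asymp h^{-1/6}$ this error is $\lesssim\lambda^2$.

Finally, we show that $\E[\chi_b^0\Psi_b^0]=0$. The law of $(B,\tilde B)$ is invariant under a common sign change. This leaves $\chi_b^0$, $a$ and $y_u$ unchanged and reverses the signs of $\zeta$ and $\Pi$. So these two terms have mean zero. The law is also invariant under a common orthogonal transformation of the first $d$ coordinates. This again leaves $\chi_b^0$, $a$ and $y_u$ unchanged, while $u$ is transformed accordingly. Averaging over the orthogonal group replaces $\rho(u)$ by $\bar\rho$, so the remaining term has mean zero too.
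\end{proof}

\subsection{Replacing the cell sums}

\begin{proposition}\label{stepB}
We have $\Prob(H(\tilde w)\le0)-\Prob(H(B)\le0)\prec\lambda^2$.
\end{proposition}

\begin{proof}
Only the first $d$ coordinates matter here. Let $W$ be a further independent Brownian motion. For each grid point $t_b\in[0,\theta]$ put
\[
w^b(t)=\tilde w(t\wedge t_b)+W((t-t_b)_+),\qquad B^b(t)=\tilde B(t\wedge t_b)+W((t-t_b)_+).
\]
Then $B^b$ is a Brownian motion and $\sup|w^b-B^b|\prec h^{-1/2}$. The first of the paths $w^b$ is a Brownian motion, and the last equals $\tilde w$ on $[0,\theta]$.

Fix a cell $I_b\subset[0,\theta]$. Suppressing $b$, write
\[
\chi=\one\{H(w^b)\le0\},\qquad\ell_k=2^k|I_b|,\qquad N_0=W(\ell_0)/\sqrt{\ell_0}.
\]
The laws of $w^b$ and $w^{b+1}$ differ only in the increment over $I_b$, which is independent of the other increments and of all bridges. By (T2),
\begin{equation}\label{lind}
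\Prob(H(w^{b+1})\le0)-\Prob(H(w^b)\le0)=\sum_{j=1}^8n_b^{-j/2}\E[q_j(N_0)\chi]+\mathrm O(\lambda^4).
\end{equation}
There are $\mathrm O(\lambda^{-2})$ cells. So it suffices to show, for each fixed Hermite polynomial $P$ of degree at least $3$, that
\begin{equation}\label{herm}
\sum_b|\E[P(N_0)\chi]|\prec\lambda,\qquad\text{and}\qquad\sum_b|\E[P(N_0)\chi]|\prec h^{-1/2}\ \text{ if $P$ is odd.}
\end{equation}

Let $k_*$ be the largest $k$ with $\ell_k\le\min(1,\theta-2)/10$, so that $2^{k_*}\asymp\lambda^{-2}$. For $1\le k\le k_*$ let $\mathcal G_k$ be generated by $\tilde w$, $\tilde B$, $\int_0^{\ell_k}W(s)ds$ and $(W(s))_{s\ge\ell_k}$. These $\sigma$-fields decrease in $k$.

The projection of $\ell_0^{-1/2}\one_{[0,\ell_0]}$ on the affine functions in $L^2[0,\ell_k]$ has norm $\varrho_k\le\min(1,2^{1-k/2})$. Hence $\E[N_0\mid\mathcal G_k]=\varrho_kN_k$ with $N_k$ standard normal. Mehler's formula gives
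\[
P_k:=\E[P(N_0)\mid\mathcal G_k]=\varrho_k^{\deg P}P(N_k)\prec2^{-3k/2}.
\]
Set $P_0=P(N_0)$.

Let $A_k$ be the set of $t\in\T$ for which none of $t-1,t,t+1$ lies in $(t_b,t_b+\ell_k)$. For such $t$ the kernel $g(\cdot-t)$ is affine on that interval, so $\K w^b(t)$ is $\mathcal G_k$-measurable. Therefore $\chi_k=\one\{H_{A_k}(w^b)\le0\}$ is orthogonal to $P_{k-1}-P_k$, and
\begin{equation}\label{dyad}
\E[P(N_0)\chi]=\sum_{k=1}^{k_*}\E[(P_{k-1}-P_k)(\chi-\chi_k)]+\E[P_{k_*}\chi].
\end{equation}

The set $\T\setminus A_k$ consists of at most three intervals of length at most $\ell_k$, each adjacent to $A_k$. Let $\mathcal T_{b,k}$ be the set of their left endpoints, and put $\delta_k=h^\eps2^{k/2}\lambda$. If $\chi\ne\chi_k$, the boundary is crossed only in these intervals. Then $B^b$ satisfies $E_t(\delta_k)$ for some $t\in\mathcal T_{b,k}$.

The elements of $\mathcal T_{b,k}$ are grid points. As $b$ varies, the point $1$ occurs $\mathrm O(2^k)$ times and every other grid point at most three times. Since $2^k\le C\delta_k\lambda^{-2}$, \eqref{gsum} gives
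\begin{equation}\label{gsum2}
\sum_b\sum_{t\in\mathcal T_{b,k}}\gamma_t(\delta_k)\le C\delta_k\lambda^{-2}.
\end{equation}
By Proposition \ref{gauss}(b), $\sum_b\Prob(\chi\ne\chi_k)\prec\delta_k^3\lambda^{-2}=h^{3\eps}2^{3k/2}\lambda$. As $\eps$ is arbitrary, each of the $\mathrm O(\log h)$ scales in \eqref{dyad} contributes $\mathrm O_\prec(\lambda)$ after summation over $b$. The last term contributes $\mathrm O_\prec(\lambda^{-2}\lambda^3)$. This proves the first bound in \eqref{herm}.

Now let $P$ be odd. Define $\chi^0$ and $\chi_k^0$ with $B^b$ in place of $w^b$. Then $\E[P(N_0)\chi^0]=0$ by sign symmetry, and \eqref{dyad} also holds for these variables. We subtract the two identities.

If $\chi-\chi_k\ne\chi^0-\chi_k^0$, then $B^b$ satisfies $E_t(\delta_k)$ for some $t\in\mathcal T_{b,k}$. In addition, $|H_A(B^b)|\le h^{\eps-1/2}$ for $A=\T$ or $A=A_k$. By Proposition \ref{gauss}(b) and \eqref{gsum2}, the probabilities of these events sum over $b$ to $\mathrm O_\prec(h^{3\eps}2^kh^{-1/2})$. The factor $2^{-3k/2}$ makes this summable in $k$. By Proposition \ref{gauss}(a), $\Prob(\chi\ne\chi^0)\prec h^{-1/2}$, so the last terms contribute $\mathrm O_\prec(\lambda h^{-1/2})$. This proves the second bound in \eqref{herm}.

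As $q_1$ is odd, summing \eqref{lind} over $b$ gives $\mathrm O_\prec(h^{-1/6}h^{-1/2}+h^{-1/3}\lambda+\lambda^2)=\mathrm O_\prec(\lambda^2)$.
\end{proof}

\section{Proofs of Theorem \ref{main} and Proposition \ref{level}}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) was shown in Appendix \ref{app:tools}.

For (b), first replace $\theta$ by the largest grid point not exceeding it. This changes either event in (b) only on $E_{\theta-1}(h^\eps\lambda)$. By Proposition \ref{gauss}(b), and since $\eps$ is arbitrary, both probabilities change by $\mathrm O_\prec(\lambda^2)$. So we may assume that $\theta$ is a grid point.

Let $\eta=h^{\eps}\lambda^2$, and form $\mathcal A_b$ and $\tilde{\mathcal A}_b$ with the boundary $\psi+\eta$. Then
\begin{align*}
\Prob(|G_{h,i}|\le\psi(i/h)\text{ for all }i)
&\le\Prob\Big(\bigcap_b\mathcal A_b\Big)+\mathrm O(\eta)
=\Prob\Big(\bigcap_b\tilde{\mathcal A}_b\Big)+\mathrm O(\eta)\\
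&\le\Prob(|\K\tilde w|\le\psi+\beta h^{-1/2}+2\eta\text{ on }\T)+\mathrm O(\eta)\\
&=\Prob(|\Upsilon|\le\psi+\beta h^{-1/2}\text{ on }\T)+\mathrm O(\eta).
\end{align*}
The first line uses \eqref{stud}, \eqref{lin} and Proposition \ref{stepA}. The second uses \eqref{lin}, and the third uses Propositions \ref{stepB} and \ref{gauss}(a). Starting from $\psi-\eta$ gives the reverse inequality.

For $1/\log h\le x\le\log h$, the first claim of (c) is a special case of (b). It extends to all $x$ by monotonicity, provided that $1-F(\log h)$ and $F(2/\log h)$ are negligible. The first is negligible by Gaussian tail bounds. For the second, note that given $B$ up to time $t+1$, each coordinate of $\Upsilon_{t+x^2}$ has variance at least $cx^2$ for small $x$. Successive conditioning gives $F(x)\le e^{-c/x^2}$.

By \eqref{anti}, which holds for every constant boundary and every $\delta'>0$, the function $F$ is Lipschitz. Also $0<F<1$ on $(0,\infty)$, and $\log F$ is concave there because Gaussian measures are log-concave \cite{Bo}. Since $F(x)\to1$, the difference quotients of $F$ are bounded away from zero on compact subsets of $(0,\infty)$. As $\beta>0$, the second claim of (c) follows.
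\end{proof}

\begin{proof}[Proof of Proposition \ref{level}]
Apply Theorem \ref{main}(c) to $\Gamma$ with Gaussian errors. By the bounds on the difference quotients of $F$,
\[
Q_h=x_\alpha-\beta_0h^{-1/2}+\mathrm O(h^{-2/3+\eps}).
\]
A second application, to $G$ with the given errors, yields \eqref{l1} and the statement on its order and sign. For \eqref{l2} it suffices to show $\hat\beta-\beta\prec h^{-1/6}$, because the threshold then lies w.o.p.\ within $\mathrm O(h^{-2/3+\eps})$ of $x_\alpha-\beta h^{-1/2}$.

We have $\hat\xi_i=\xi_i+\mathrm O_\prec(h^{-1/2})$, where $(\xi_i)$ is a $2$-dependent sequence with the marginal law of $\xi$. Apply Rosenthal's inequality to the gradient of the empirical characteristic function of the $\xi_i$, and take a union bound over a net of mesh $1/h$. After integration along rays this gives
\[
|\hat\varphi(s)-\varphi(s)|\prec h^{-1/2}|s|\qquad\text{simultaneously for }|s|\le h^{1/6}.
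\]
By the lower bound on $|1-\varphi|$ in Proposition \ref{over}, the logarithms in the definitions of $\hat\beta$ and $\beta$ differ by $\mathrm O_\prec(h^{-1/2}\max(t,1/t))$ for $h^{-1/6}\le t\le h^{1/6}$. Integrating against $t^{-2}dt$ gives $\mathrm O_\prec(h^{-1/6})$. The integrand in \eqref{beta} is bounded near $0$ and is $\mathrm O(t^{-2}\log t)$ at infinity, so the omitted ranges also contribute $\mathrm O_\prec(h^{-1/6})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ba} K. Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10, 1993.
\bibitem{BFG} P. R. Bertrand, M. Fhima and A. Guillin. Off-line detection of multiple change points with the Filtered Derivative with p-Value method. arXiv:1003.4148.
\bibitem{BR} R. N. Bhattacharya and R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{Bo} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
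\bibitem{BGK} M. Broadie, P. Glasserman and S. Kou. A continuity correction for discrete barrier options. \emph{Math. Finance} 7, 1997.
\bibitem{DTW} D. Denisov, A. Tarasov and V. Wachtel. Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.
\bibitem{DDM} L. Do, D. Do and S. A. McKinley. Consistency of penalized maximum likelihood estimation for multidimensional change-in-velocity detection. arXiv:2610.04191.
\bibitem{Fe} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{GM} E. Gobet and S. Menozzi. Stopped diffusion processes: boundary corrections and overshoot. \emph{Stochastic Process. Appl.} 120, 2010.
\bibitem{GZ} F. G\"otze and A. Yu. Zaitsev. Bounds for the rate of strong approximation in the multidimensional invariance principle. \emph{Theory Probab. Appl.} 53, 2009.
\bibitem{Ke} R. Keener. Improving Brownian approximations for boundary crossing problems. \emph{Bernoulli} 19, 2013.
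\bibitem{KOC} J. Kim, H.-S. Oh and H. Cho. Moving sum procedure for change point detection under piecewise linearity. arXiv:2208.04900.
\bibitem{KM} J. K\"ohne and F. Mies. At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
\bibitem{M} M. Messer. Bivariate change point detection: joint detection of changes in expectation and variance. \emph{Scand. J. Stat.} 49, 2022.
\bibitem{NZ1} J. Noonan and A. Zhigljavsky. Approximations for the boundary crossing probabilities of moving sums of normal random variables. arXiv:1810.09229.
\bibitem{NZ2} J. Noonan and A. Zhigljavsky. Approximations for the boundary crossing probabilities of moving sums of random variables. arXiv:1907.08201.
\bibitem{P} S. Plomer, T. Ernst, P. Gebhardt, E. Schleiff, R. Neininger and G. Schneider. Bivariate change point detection in movement direction and speed. arXiv:2402.02489.
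\bibitem{S79} D. Siegmund. Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.} 11, 1979.
\bibitem{S85} D. Siegmund. \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.
\bibitem{SY} D. Siegmund and Y.-S. Yuh. Brownian approximations to first passage probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 59, 1982.
\bibitem{St} C. Stone. On characteristic functions and renewal theory. \emph{Trans. Amer. Math. Soc.} 120, 1965.
\bibitem{YML} Y.-C. Yao, D. W.-C. Miao and X. C.-S. Lin. Corrected discrete approximations for the conditional and unconditional distributions of the continuous scan statistic. arXiv:1602.02597.
\end{thebibliography}

\end{document}
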